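# CUR Matrix Decomposition and the Modified Nyström Method in the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Once columns $C$ and rows $R$ of a matrix $A$ have been selected, the intersection matrix $C^\dagger AR^\dagger$ minimizes the Frobenius norm error of the CUR decomposition. Its symmetric version is the modified Nyström method, which Wang and Zhang (2013) introduced to escape the lower bounds of the standard Nyström method. We ask how many columns these two approximations need for $(1+\epsilon)$ relative error in the nuclear norm.

We show that in this norm the modified Nyström method is polynomially worse than the standard one. For target rank $k$, the standard method needs $\Theta(k/\epsilon)$ columns. The modified method needs $\Omega(k\epsilon^{-\gamma})$ columns for an absolute constant $\gamma>2$, however they are selected, and $O(k\epsilon^{-9/4})$ columns suffice. For CUR we obtain matching bounds: the smaller of the column and row budgets must be of order $k\epsilon^{-1/2}$, and the larger of order $k\epsilon^{-3/2}$. The upper bounds hold for all $k$, and the lower bounds hold once $k$ exceeds a polynomial in $1/\epsilon$. Truncating either approximation to rank $k$ restores the rate $O(k/\epsilon)$.

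## 1 Introduction

A low-rank approximation built from actual columns and rows involves two choices: which columns and rows to keep, and which small intersection matrix to place between them. The second choice is usually regarded as a trade-off between time and accuracy. One may invert the entries where the columns and rows meet, which is cheap. Alternatively, one may project the whole matrix onto the selected spaces, which is costly but optimal in the Frobenius norm. This paper shows that in the nuclear norm the costly choice can also be the less accurate one.

Throughout, $A_k$ is the best rank-$k$ approximation to $A$. We say that $\tilde A$ has *relative error* $\epsilon$ in a norm if $\|A-\tilde A\|\le(1+\epsilon)\|A-A_k\|$. As in Wang and Zhang (2013), the rank of $\tilde A$ may exceed $k$.

### 1.1 The CUR Matrix Decomposition

Let $C$ contain $c$ columns of $A$ and let $R$ contain $r$ rows. We study
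$$\tilde A^{\rm cur}=C\,(C^\dagger AR^\dagger)\,R .$$
Wang and Zhang (2013) obtained relative error in the Frobenius norm with $c=O(k/\epsilon)$ and $r=O(c/\epsilon)$. Boutsidis and Woodruff (2014) removed the imbalance between rows and columns, showing that $c,r=\Theta(k/\epsilon)$ is the right order. We know of no corresponding result for the nuclear norm.

### 1.2 The Nyström Methods

Let $A$ be symmetric positive semidefinite (SPSD), and let $W$ be the principal submatrix indexed by the columns in $C$. The standard and modified Nyström approximations are
$$\tilde A^{\rm nys}=CW^\dagger C^T,\qquad \tilde A^{\rm mod}=C\big(C^\dagger A(C^\dagger)^T\big)C^T .$$
Wang and Zhang (2013, Section 4.4) proved lower bounds for $\tilde A^{\rm nys}$ in the spectral, Frobenius and nuclear norms, and noted that those bounds do not apply to $\tilde A^{\rm mod}$. Their upper bound for $\tilde A^{\rm mod}$ concerns only the Frobenius norm.

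The nuclear norm is the only one of the three in which the standard method has a relative-error bound independent of the matrix size. It is therefore natural to ask what the modification does to that bound.

### 1.3 Contributions and Outline

Table 1 summarizes the answer.

| Approximation | Frobenius norm (known) | Nuclear norm |
|---|---|---|
| Standard Nyström | grows with the matrix size | $\Theta(k/\epsilon)$ (known) |
| Modified Nyström | $\Theta(k/\epsilon)$ | $\Omega(k\epsilon^{-\gamma})$ with $\gamma>2$, and $O(k\epsilon^{-9/4})$ |
| CUR, smaller budget | $\Theta(k/\epsilon)$ | $\Theta(k\epsilon^{-1/2})$ |
| CUR, larger budget | $\Theta(k/\epsilon)$ | $\Theta(k\epsilon^{-3/2})$ |

*Table 1: Worst-case number of columns or rows needed for relative error $\epsilon$. The new lower bounds in the second and fourth lines assume $k\ge\epsilon^{-5}$ and $k\ge\epsilon^{-5/2}$, respectively.*

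The two Nyström methods thus change places when the norm changes. Even $O(k/\epsilon^2)$ optimally selected columns are too few for the modified method. For CUR, the two minimal budgets differ by a factor $1/\epsilon$. This is the ratio in the algorithm of Wang and Zhang, which was avoidable in the Frobenius norm.

The cause is that projecting an eigenvector on both sides can increase the nuclear norm error, unless the vector is already well captured. Selected columns improve the leading eigenvectors and damage the following ones. We construct spectra for which the damage offsets the improvement at every sample size within the budget.

Section 2 fixes notation, and Section 3 reviews earlier work and the tools we use. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the nonzero singular values of $A$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and we put
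$$\tau=\|A-A_k\|_*=\sum_{i>k}\sigma_i .$$
All projectors are orthogonal. With $P=CC^\dagger$ and $Q=R^\dagger R$, we have $\tilde A^{\rm cur}=PAQ$ and $\tilde A^{\rm mod}=PAP$.

The nuclear norm error need not decrease when a column is added. A *budget* of $c$ columns therefore allows any set of at most $c$ columns, including the empty set.

We use two elementary inequalities repeatedly. The first is $\|M\|_*\ge\operatorname{tr}M$ for square $M$. The second is the pinching inequality: for projectors $\Pi,\Pi'$,
$$\|M\|_*\ge\|\Pi M\Pi'\|_*+\|(I-\Pi)M(I-\Pi')\|_* .\tag{1}$$
A Gaussian matrix has independent $N(0,1)$ entries.

## 3 Previous Work

Section 3.1 reviews related error bounds. Sections 3.2 and 3.3 state the published results on which our proofs rely.

### 3.1 Previous Work in CUR and the Nyström Approximation

For the modified Nyström method in the Frobenius norm, Wang and Zhang (2014) proved that $\Omega(k/\epsilon)$ columns are necessary. Wang, Luo and Zhang (2016) proved that $O(k/\epsilon)$ suffice.

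For the standard method in the nuclear norm, Gittens and Mahoney (2013) gave a relative-error bound. Applying the theorem of Guruswami and Sinop (2012) to $A^{1/2}$ shows that $O(k/\epsilon)$ columns suffice, which matches the lower bound of Wang and Zhang (2013). See Epperly (2026) for a recent analysis of a fast algorithm.

Persson, Meyer and Musco (2023) compare rank-$k$ truncations of projection and Nyström approximations in several norms. Hamm and Huang (2019) observe that $C^\dagger AR^\dagger$ need not minimize the spectral norm error. The trace norm results of Pourkamali-Anaraki and Becker (2017) concern a different method that is also called modified Nyström, namely the truncation of $CW^\dagger C^T$.

### 3.2 Column Selection

Let $A_S$ contain the columns of $A$ indexed by $S$. *Determinantal sampling with parameter* $\lambda>0$ draws $S$ with probability proportional to $\det(A_S^TA_S/\lambda)$.

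**Lemma 1 (Determinantal Sampling)** (Hough et al., 2006; Dereziński, Khanna and Mahoney, 2020; Mutný, Dereziński and Krause, 2020). *The size $|S|$ is distributed as a sum of independent Bernoulli variables with means $p_i=\sigma_i^2/(\sigma_i^2+\lambda)$. The projector $P$ onto the range of $A_S$ satisfies*
$$\mathbb EP=AA^T(AA^T+\lambda I)^{-1}.$$

Since $p_i\le\min\{1,\sigma_i/(2\sqrt\lambda)\}$, it follows that
$$\mathbb E|S|=\sum_ip_i\le k+\frac{\tau}{2\sqrt\lambda}.\tag{2}$$

**Lemma 2 (Sparsification)** (Cohen, Nelson and Woodruff, 2016). *Suppose $\|B\|_2\le1$ and $\|B\|_F^2\le d$, where $d\ge1$. There is a nonnegative diagonal matrix $D$ with $O(d)$ nonzero entries such that $\|BB^T-BDB^T\|_2\le1/2$.*

### 3.3 Concentration Inequalities

**Lemma 3.**

1. (Meckes, 2019, Theorem 5.17.) *Let $f$ be $L$-Lipschitz in the Frobenius metric on $SO(m)$ or on $SO(m)\times SO(m)$. Under Haar measure,*
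$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-(m-2)t^2/(24L^2)}.$$
2. (Davidson and Szarek, 2001.) *For an $n\times d$ Gaussian matrix $G$, we have $\|G\|_2\le\sqrt n+\sqrt d+t$ except with probability $e^{-t^2/2}$. If $n\ge d$, the same holds for the bound $\sigma_{\min}(G)\ge\sqrt n-\sqrt d-t$.*
3. *Let $B$ be SPSD, let $G$ be Gaussian with $d$ columns, and suppose $\beta=d\|B\|_2/\operatorname{tr}B\le1$. With probability at least $0.9$,*
$$\|G^TBG-(\operatorname{tr}B)I_d\|_2\le34\sqrt\beta\,\operatorname{tr}B .$$

Part 3 follows from the usual net argument. For a fixed unit vector, the quadratic form deviates from $\operatorname{tr}B$ by more than $2\|B\|_F\sqrt u+2\|B\|_2u$ with probability at most $2e^{-u}$ (Laurent and Massart, 2000). Take $u=6d$ and a $1/4$-net of size at most $9^d$, and use $\|B\|_F^2\le\|B\|_2\operatorname{tr}B$.

## 4 Main Results

Section 4.1 studies the effect of projection on one eigenvector. Sections 4.2 and 4.3 give the upper bounds, and Section 4.4 gives the lower bounds. Section 4.5 shows that the loss is specific to the norm and to the intersection matrix.

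### 4.1 The Error on a Single Eigenvector

Define
$$\varphi(p)=\sqrt{(1-p)(1+3p)},\qquad g(y)=\varphi\Big(\frac1{1+y}\Big)=\frac{\sqrt{y(y+4)}}{1+y}.$$
The function $\varphi$ is concave on $[0,1]$ with maximum $2/\sqrt3$. Also $g(y)\le2\sqrt y$ and $g(y)\le1+1/y$. Since $g(y)^2-1=(2y-1)/(1+y)^2$, the function $g-1$ is negative on $(0,1/2)$ and positive on $(1/2,\infty)$.

**Lemma 4.** *For a unit vector $v$ and a projector $P$,*
$$\|vv^T-Pvv^TP\|_*=\varphi(v^TPv).$$
*Moreover, the integral $\mu(s)=\int_0^\infty y^{s-1}(g(y)-1)\,dy$ satisfies $\mu(2/5)<0$ and $\mu(1/2)>1/12$.*

Projecting $vv^T$ is therefore worse than discarding it whenever $0<v^TPv<2/3$. The integral $\mu(s)$ adds up the gains and losses over all scales. The values $s=2/5$ and $s=1/2$ lead to the exponents $1+1/(2s)=9/4$ and $2$.

### 4.2 Upper Error Bound for CUR Matrix Decomposition

**Theorem 5.** *Let $A$ be any matrix, $k\ge1$ and $0<\epsilon\le1$. Put $c=12k/\sqrt\epsilon$ and $r=4c/\epsilon$. There are at most $c$ columns and at most $r$ rows such that*
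$$\|A-\tilde A^{\rm cur}\|_*\le(1+\epsilon)\|A-A_k\|_* .$$
*The roles of columns and rows may be exchanged.*

Fewer than $k/\epsilon$ columns suffice because the columns also capture part of $A-A_k$. This compensates for most of their error on $A_k$.

### 4.3 Upper Error Bound for the Modified Nyström Method

The Nyström method cannot oversample one side. Instead, we draw the parameter of determinantal sampling at random, so that each trailing eigenvalue loses nothing on average.

**Theorem 6.** *Let $A$ be symmetric, $k\ge1$ and $0<\epsilon\le1$. There are at most $610\,k\epsilon^{-9/4}$ columns such that*
$$\|A-\tilde A^{\rm mod}\|_*\le(1+\epsilon)\|A-A_k\|_* .$$

### 4.4 Lower Error Bounds

The following bounds hold for every selection within the budget, so they apply to every algorithm.

**Theorem 7 (Lower Bound for the Modified Nyström Method).** *There are absolute constants $\gamma>2$ and $\delta_0,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $k\ge\epsilon^{-5}$, there is a positive definite $A$ such that every set of at most $\delta_0k\epsilon^{-\gamma}$ columns gives*
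$$\|A-\tilde A^{\rm mod}\|_*>(1+\epsilon)\|A-A_k\|_* .$$

**Theorem 8 (Lower Bounds for CUR).**

1. *For $k\ge1$ and $0<\epsilon\le1/9$, there is an SPSD matrix $A$ such that $\|A-CUR\|_*>(1+\epsilon)\|A-A_k\|_*$ for every $U$ whenever $\min\{c,r\}\le k/(3\sqrt\epsilon)$.*
2. *There are absolute constants $\delta_0,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $k\ge\epsilon^{-5/2}$, there is a square matrix $A$ such that $\|A-\tilde A^{\rm cur}\|_*>(1+\epsilon)\|A-A_k\|_*$ whenever $\max\{c,r\}\le\delta_0k\epsilon^{-3/2}$.*

For $k\ge\epsilon^{-5/2}$, Theorems 5 and 8 determine all admissible pairs of budgets up to constant factors.

**Remark 9.** The matrix in Theorem 7 has random eigenvectors and eigenvalues $(k+i)^{-\alpha}$, with $\alpha$ slightly above $1/2$. The polynomial conditions on $k$ are used only to pass from Gaussian sketches to all column subsets at once.

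### 4.5 Discussion of Other Norms and Other Intersection Matrices

The reversal in Theorem 7 cannot occur in a Schatten $q$-norm with $q\ge2$.

**Proposition 10.** *Let $A$ be SPSD, and use the same columns in both Nyström methods. The error of $\tilde A^{\rm mod}$ is at most that of $\tilde A^{\rm nys}$ in every Schatten $q$-norm with $2\le q\le\infty$. In the nuclear norm it is at most $2/\sqrt3$ times that of $\tilde A^{\rm nys}$.*

The loss can also be repaired by discarding part of the approximation. Truncation preserves the form $CUR$ and changes only $U$.

**Proposition 11.** *For any $A$, $k\ge1$ and $0<\epsilon\le1$, there are $O(k/\epsilon)$ columns and rows such that*
$$\|A-(\tilde A^{\rm cur})_k\|_*\le(1+\epsilon)\|A-A_k\|_* .$$
*For symmetric $A$ the same holds for $(\tilde A^{\rm mod})_k$.*

## 5 Conclusion

The intersection matrix that is optimal in the Frobenius norm is polynomially suboptimal in the nuclear norm. With it, CUR needs budgets of order $k\epsilon^{-1/2}$ and $k\epsilon^{-3/2}$, and the exponent of $1/\epsilon$ for the modified Nyström method lies in $(2,9/4]$. When nuclear norm accuracy matters, the rank-$k$ truncation has a better worst-case guarantee.

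Two points remain open. We have not determined the Nyström exponent within $(2,9/4]$, and our proof gives only a very small value of $\gamma-2$. We also do not know whether Theorem 7 and part 2 of Theorem 8 hold for fixed $k$ as $\epsilon\to0$.

## Appendix A. Proofs of the Upper Error Bounds

If $\tau=0$, then $k$ columns and rows reproduce $A$ exactly. We assume $\tau>0$ in this appendix and in Appendix C.

### A.1 The Proof of Lemma 4

Let $p=v^TPv$. The cases $p=0$ and $p=1$ are immediate. Otherwise, in the orthonormal basis obtained from $Pv$ and $(I-P)v$, the matrix $vv^T-Pvv^TP$ equals
$$\begin{pmatrix}0&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&1-p\end{pmatrix}.\tag{3}$$
Its eigenvalues have opposite signs, so its nuclear norm is $\sqrt{(1-p)^2+4p(1-p)}=\varphi(p)$.

Now let $0<s<1$ and substitute $z=4/(y+4)$. Then $g=\sqrt{1-z}\sum_{j\ge0}(3z/4)^j$, and
$$\mu(s)=4^s\int_0^1z^{-s-1}(1-z)^{s-1}\Big[\big(\sqrt{1-z}-1\big)+\sqrt{1-z}\sum_{j\ge1}(3z/4)^j\Big]dz .$$
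The factor $z^{-s-1}(1-z)^{s-1}$ is the derivative of $-s^{-1}((1-z)/z)^s$. Integrating by parts, the first term in the bracket contributes $-\frac1{2s}\mathrm B(1-s,s+\frac12)$, where $\mathrm B$ is the beta function. The $j$-th term of the series contributes $(3/4)^j\,\mathrm B(j-s,s+\frac12)$. Hence
$$\mu(s)=\frac{4^s\,\mathrm B(1-s,s+\frac12)}{2s}\Big(\sum_{j\ge1}t_j-1\Big),\qquad t_1=\frac{3s}2,\quad \frac{t_{j+1}}{t_j}=\frac34\cdot\frac{j-s}{j+\frac12}.$$

For $s=1/2$ the prefactor is $4$, and $t_1+t_2+t_3=1.021875$. Thus $\mu(1/2)>0.0875>1/12$.

For $s=2/5$, the terms $t_1,\dots,t_{10}$, rounded upward, are
$$0.6,\ 0.18,\ 0.0864,\ 0.04814,\ 0.02889,\ 0.01812,\ 0.01171,\ 0.00773,\ 0.00519,\ 0.00352 .$$
These sum to $0.9897$. All ratios $t_{j+1}/t_j$ are below $3/4$, so the remaining terms sum to at most $4t_{11}<4\cdot0.00242$. The total is below $0.9994$, and so $\mu(2/5)<0$. ∎

### A.2 The Proof of Theorem 5

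Put $d=3k/\sqrt\epsilon$, so that $c=4d$. If $\operatorname{rank}A\le k+d$, select bases of the column and row spaces, and the error is zero. Otherwise choose $\lambda$ such that $\sum_{i>k}p_i=d$.

**Columns.** Sample as in Lemma 1, and let $u_i$ be the left singular vectors of $A$. The triangle and Jensen inequalities give
$$\mathbb E\|(I-P)A\|_*\le\sum_i\sigma_i\,\mathbb E\|(I-P)u_i\|_2\le\sum_i\sigma_i\sqrt{1-p_i}\le k\sqrt\lambda+\tau-\frac12\sum_{i>k}\sigma_ip_i .$$
By the Cauchy–Schwarz inequality and $p_i/\sigma_i\le\sigma_i/\lambda$,
$$d^2\le\Big(\sum_{i>k}\sigma_ip_i\Big)\Big(\sum_{i>k}\frac{p_i}{\sigma_i}\Big)\le\frac\tau\lambda\sum_{i>k}\sigma_ip_i .$$
Therefore
$$\mathbb E\|(I-P)A\|_*\le\tau+k\sqrt\lambda-\frac{d^2\lambda}{2\tau}\le\Big(1+\frac{k^2}{2d^2}\Big)\tau=\Big(1+\frac\epsilon{18}\Big)\tau .$$
Since $\mathbb E|S|\le2d$, the Chernoff bound gives $\mathbb P(|S|>4d)\le e^{-2d/3}\le e^{-2/\sqrt\epsilon}\le\epsilon/7$. Hence some set of at most $c$ columns satisfies
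$$\|(I-P)A\|_*\le\frac{1+\epsilon/18}{1-\epsilon/7}\,\tau\le(1+\epsilon/4)\tau .$$
Fix this set.

**Rows.** Apply Lemma 1 to $A^T$ with parameter $\lambda'=(\epsilon\tau/(4c))^2$. Then $\mathbb E\,A(I-Q)A^T\preceq\lambda'I$. Since $P$ has rank at most $c$,
$$\mathbb E\|PA(I-Q)\|_*\le\big(c\,\mathbb E\|PA(I-Q)\|_F^2\big)^{1/2}\le c\sqrt{\lambda'}=\epsilon\tau/4 .$$
By (2), the expected number of rows is at most $k+2c/\epsilon\le2.1c/\epsilon$. By Markov's inequality, with probability at least $1-1/3-2.1/4>0$ there are at most $4c/\epsilon$ rows and $\|PA(I-Q)\|_*\le3\epsilon\tau/4$.

The theorem follows from $A-PAQ=(I-P)A+PA(I-Q)$. ∎

### A.3 The Proof of Theorem 6

Expand $A$ in eigenvectors and sample with parameter $\lambda$. Lemmas 1 and 4 and the concavity of $\varphi$ give
$$\mathbb E\|A-PAP\|_*\le\sum_i\sigma_i\,g(\lambda/\sigma_i^2)\le2k\sqrt\lambda+\sum_{i>k}\sigma_i\,g(\lambda/\sigma_i^2).\tag{4}$$

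First take $\sqrt\lambda=\tau/k$. The expected error is below $3.2\tau$, and $\mathbb E|S|\le1.5k$ by (2). By Markov's inequality there is a set $S_0$ of at most $3k$ columns with error at most $7\tau$.

Put $c=610k\epsilon^{-9/4}$ and consider the following procedure.

1. Draw $x\in(0,1)$ with density $\frac45x^{-1/5}$, and set $\sqrt\lambda=x\epsilon\tau/(4k)$.
2. Draw $S$ by determinantal sampling with parameter $\lambda$.
3. Return $S$ if $|S|\le c$, and return $S_0$ otherwise.

The density of $\lambda$ is proportional to $\lambda^{2/5-1}$ on an interval $(0,\lambda_1)$. Thus $\mathbb E\,g(\lambda/\sigma_i^2)-1$ is a positive multiple of
$$\int_0^{\lambda_1/\sigma_i^2}y^{2/5-1}(g(y)-1)\,dy .$$
This integral is negative, because the integrand is first negative and then positive, and $\mu(2/5)<0$. By (4), the expected error of $S$ is at most $(1+\epsilon/2)\tau$.

By (2), $\mathbb E[\,|S|\mid x\,]\le3k/(\epsilon x)$. With $b=3k/(\epsilon c)$, we obtain
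$$\mathbb P(|S|>c)\le\mathbb E\min\{1,b/x\}\le5b^{4/5}\le\epsilon/14 .$$
The returned set has at most $c$ columns. Its expected error is at most $(1+\epsilon/2)\tau+7\tau\epsilon/14=(1+\epsilon)\tau$. ∎

## Appendix B. Proofs of the Lower Error Bounds

Appendix B.1 reduces column selection to Gaussian sketching. Appendix B.2 proves Theorem 7, and Appendices B.3 and B.4 prove Theorem 8.

### B.1 Construction of the Adversarial Cases

Let $\Sigma$ be a positive diagonal $m\times m$ matrix with $m\ge4$, and let $P_G$ be the projector onto the range of $\Sigma G$. For independent Gaussian matrices $G\in\mathbb R^{m\times c}$ and $H\in\mathbb R^{m\times r}$, define
$$f_c=\|\Sigma-P_G\Sigma P_G\|_*,\qquad f_{c,r}=\|\Sigma-P_G\Sigma P_H\|_* .$$
Put $\omega=\sigma_{\max}(\Sigma)^2/\sigma_{\min}(\Sigma)$.

**Lemma 12.**

1. *There is a positive definite $A$ with the same eigenvalues as $\Sigma$ that has the following property. If $\mathbb P(f_c\ge v)\ge1/2$, then every set of $c$ columns gives $\|A-\tilde A^{\rm mod}\|_*\ge v-100\,\omega\sqrt m$.*
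2. *There is an $A$ with the same singular values as $\Sigma$ such that, for all $c$ and $r$, every set of $c$ columns and $r$ rows gives $\|A-\tilde A^{\rm cur}\|_*\ge\mathbb Ef_{c,r}-100\,\omega\sqrt m$.*

**Proof.** Let $A=O_1\Sigma O_2^T$, where $O_1$ and $O_2$ are Haar distributed on $SO(m)$. Take them equal for part 1 and independent for part 2.

Fix column and row selection matrices $S$ and $S'$, which are equal in part 1. The error is $f=\|\Sigma-P_G\Sigma P_H\|_*$ with $G=O_2^TS$ and $H=O_1^TS'$. It depends only on the ranges of $G$ and $H$, which are uniformly distributed. So $f$ has the law of $f_c$ or $f_{c,r}$.

If $G$ and $G'$ each have $c$ orthonormal columns, then
$$\|P_G-P_{G'}\|_F=\sqrt2\,\big\|(I-P_{G'})\Sigma(G-G')(\Sigma G)^\dagger\big\|_F\le\sqrt2\,\frac{\sigma_{\max}}{\sigma_{\min}}\|G-G'\|_F .$$
Since $\|\cdot\|_*\le\sqrt m\,\|\cdot\|_F$, the function $f$ is $3\omega\sqrt m$-Lipschitz in both cases. By Lemma 3(1),
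$$\mathbb P\big(|f-\mathbb Ef|\ge50\,\omega\sqrt m\big)\le2e^{-5m}.$$
There are at most $4^m$ selections, so some $A$ satisfies $f\ge\mathbb Ef-50\,\omega\sqrt m$ for all of them. The same tail bound shows that $\mathbb P(f\ge v)\ge1/2$ implies $\mathbb Ef\ge v-50\,\omega\sqrt m$. ∎

### B.2 Lower Bound of the Modified Nyström Method

Label the coordinates by $i=k+1,\dots,N$. For $0<\theta\le1/10$, put $\alpha=(1+\theta)/2$ and $\Sigma=\operatorname{Diag}(i^{-\alpha})$.

**Lemma 13.** *There are absolute constants $\theta\in(0,1/10]$, $\delta>0$ and $k_0$ such that, if $k\ge k_0$ and $\max\{k,c\}\le\delta N$, then*
$$\mathbb P\big(f_c\ge\operatorname{tr}\Sigma-k^{1-\alpha}/8\big)\ge1/2 .$$

**Proof.** The case $c=0$ is trivial. Fix $D=10^9$. We shall take $\theta\le1/(3D)$ sufficiently small and $k_0$ sufficiently large, and we set $\delta=2^{-1/\theta}$. Put
$$n=\max\{k,\lfloor D\theta c\rfloor\}.$$
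Then $D\theta c\le2n$ and $n\le\delta N$.

Split $\Sigma$ into $\Sigma_1$, on the coordinates $i\le n$, and $\Sigma_2$, on the coordinates $i>n$. Split the rows of $G$ into $G_1$ and $G_2$ in the same way. The first block is empty if $n=k$. Let $E$ contain the coordinate vectors of the first block, and write $P=P_G$.

*Step 1: separating the blocks.* We pad $\Sigma_2$ and $G_2$ with zeros where needed. Let $P'$ project onto the range of $\Sigma_2G_2$, and set
$$e=\operatorname{tr}(P'\Sigma_2),\qquad M_1=E\Sigma_1E^T-PE\Sigma_1E^TP .$$
The range of the projector $\Pi=EE^T+P'$ contains that of $P$. Hence
$$\Pi(\Sigma-P\Sigma P)\Pi=M_1+P'\Sigma_2P'-P\Sigma_2P ,$$
and both $P'\Sigma_2P'$ and $P\Sigma_2P$ are SPSD with trace at most $e$. The compression of $\Sigma-P\Sigma P$ by $I-\Pi$ has trace $\operatorname{tr}\Sigma_2-e$. By (1),
$$f_c\ge\|M_1\|_*+\operatorname{tr}\Sigma_2-3e.\tag{5}$$

*Step 2: the second block.* Let $F=\operatorname{tr}\Sigma_2^2$ and $K=G_2^T\Sigma_2^2G_2$. Comparing the sum with an integral and using $N\ge2^{1/\theta}n$, we get
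$$\frac{n^{-\theta}}{3\theta}\le F\le\frac{n^{-\theta}}\theta .$$
Thus $c\|\Sigma_2^2\|_2/F\le3\theta c/n\le6/D$. By Lemma 3(3), with probability at least $0.9$,
$$\tfrac12F\,I\preceq K\preceq\tfrac32F\,I.\tag{6}$$
Also $\mathbb E\operatorname{tr}(G_2^T\Sigma_2^3G_2)\le2cn^{1-3\alpha}$, so this trace is at most $20cn^{1-3\alpha}$ with probability at least $0.9$. On these two events,
$$e=\operatorname{tr}(K^{-1}G_2^T\Sigma_2^3G_2)\le\frac{40cn^{1-3\alpha}}F\le120\,\theta c\,n^{-\alpha}\le\frac{240}D\,n^{1-\alpha}.\tag{7}$$
If $n=k$, then (5) and (7) prove the lemma. From now on $n>k$, so that $n\le D\theta c$.

*Step 3: the first block.* Condition on a matrix $G_2$ that satisfies (6) and (7). Put $\lambda=1/\operatorname{tr}K^{-1}$ and $Y=\lambda n^{1+\theta}$. By (6) and the bounds on $F$,
$$D/12\le Y\le2D .$$
Apply Lemma 3(3) to $G_1^T$ and $K^{-1}$, for which $\beta\le3n/c\le3D\theta$. Put $\zeta=34\sqrt{3D\theta}$, and take $\theta$ small enough that $3\zeta\le1/D$. With probability at least $0.9$,
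$$(1-\zeta)T_0\preceq T\preceq(1+\zeta)T_0,\qquad\text{where } T=\Sigma_1G_1K^{-1}G_1^T\Sigma_1,\quad T_0=\Sigma_1^2/\lambda .$$
The Woodbury identity gives $B:=E^TPE=(I+T^{-1})^{-1}$ and $I-B=(I+T)^{-1}$. Let $B_0=(I+T_0^{-1})^{-1}$. Since inversion reverses the semidefinite order,
$$B\succeq(1-\zeta)B_0,\qquad I-B\succeq(1-\zeta)(I-B_0).$$

Write $M_1=Z\Omega Z^T$, where
$$Z=[\,PE,\ (I-P)E\,],\qquad\Omega=\begin{pmatrix}0&\Sigma_1\\ \Sigma_1&\Sigma_1\end{pmatrix}.$$
Let $Z_0=\operatorname{BlkDiag}(B_0,I-B_0)^{1/2}$. Then $Z^TZ=\operatorname{BlkDiag}(B,I-B)\succeq(1-\zeta)Z_0^2$. So $\sqrt{1-\zeta}\,Z_0=XZ$ for some $X$ with $\|X\|_2\le1$.

The matrix $Z_0\Omega Z_0$ is a direct sum of multiples of matrices of the form (3). Therefore
$$\|M_1\|_*\ge(1-\zeta)\|Z_0\Omega Z_0\|_*=(1-\zeta)\sum_{i=k+1}^ni^{-\alpha}g(\lambda i^{1+\theta}).$$
The last sum is at most $3n^{1-\alpha}$. Combining this with (5) and (7), we find that with probability at least $0.7$,
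$$\frac{f_c-\operatorname{tr}\Sigma}{n^{1-\alpha}}\ge\frac1n\sum_{i=k+1}^n\Big(\frac in\Big)^{-\alpha}\Big[g\big(Y(i/n)^{1+\theta}\big)-1\Big]-\frac{721}D.\tag{8}$$

*Step 4: adding the gains and losses.* Put $x_0=k/n$ and
$$\mathcal I=\int_{x_0}^1x^{-1/2}(g(Yx)-1)\,dx=Y^{-1/2}\int_{Yx_0}^Yy^{-1/2}(g(y)-1)\,dy .$$
The function $x^{-\alpha}(g(Yx^{1+\theta})-1)$ is bounded in absolute value by the integrable decreasing function $x^{-0.55}$. For every $\xi>0$, it is uniformly continuous in $(x,Y,\theta)$ on $[\xi,1]\times[D/12,2D]\times[0,1/10]$. So for small $\theta$ and large $k_0$, the Riemann sum in (8) is within $1/D$ of $\mathcal I$, uniformly in $x_0$ and $Y$. This fixes $\theta$ and $k_0$.

For every $y_0>0$,
$$\int_{y_0}^\infty y^{-1/2}(g(y)-1)\,dy\ge\frac1{12}-\frac{\sqrt{y_0}}8 .$$
Indeed, if $y_0\le1/2$, the left side is at least $\mu(1/2)>1/12$. If $y_0>1/2$, the left side is positive and the right side is negative.

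Since $g(y)-1\le1/y$, the integral over $(Y,\infty)$ is at most $2Y^{-1/2}$. Hence
$$\mathcal I\ge\frac1{12\sqrt{2D}}-\frac{24}D-\frac{\sqrt{x_0}}8\ge\frac{722}D-\frac{\sqrt{x_0}}8 .$$
Finally $\sqrt{x_0}\le x_0^{1-\alpha}$, so (8) gives $f_c-\operatorname{tr}\Sigma\ge-k^{1-\alpha}/8$. ∎

**Proof of Theorem 7.** Let $\gamma=1/(1-\alpha)=2/(1-\theta)>2$. Put $L=\lfloor(10\epsilon)^{-\gamma}\rfloor$ and $N=Lk$.

We have $\gamma(2+\theta)<4.7$ and $k\ge\epsilon^{-5}$. So for small $\epsilon$,
$$k\ge k_0,\qquad L\ge1/\delta,\qquad k\ge800^2L^{2+\theta}.$$
The last inequality gives $100\,\omega\sqrt m\le100\,k^{-\alpha}L^\alpha\sqrt{Lk}\le k^{1-\alpha}/8$. By Lemmas 12 and 13, there is an $A$ for which every set of at most $\delta Lk$ columns has error at least $\operatorname{tr}\Sigma-k^{1-\alpha}/4$.

The $k$ largest eigenvalues sum to at least $k^{1-\alpha}/2$, and $\tau<2.5N^{1-\alpha}$. The error is therefore at least
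$$\tau+k^{1-\alpha}/4>\big(1+L^{-(1-\alpha)}/10\big)\tau\ge(1+\epsilon)\tau .$$
Since $\delta Lk=\Omega(k\epsilon^{-\gamma})$, the theorem follows. ∎

### B.3 Lower Bound on the Larger Budget of CUR

A CUR algorithm may choose very different numbers of columns and rows, so we need a different spectrum. Let $h\ge4$ and $J$ be integers, and put $N=8^Jk$. For each *level* $j=0,\dots,J$, let $\Sigma$ have $n_j$ diagonal entries equal to $2^j$, where
$$n_j=w_jN8^{-j},\qquad w_j=2^{-\lfloor\min\{j,\,J-j\}/h\rfloor}.$$
The $n_j$ are integers, with $n_0=N$ and $n_J=k$. Moreover,
$$m\le2N,\quad\operatorname{tr}\Sigma\le\tfrac43N,\quad\|\Sigma\|_F^2\le2N,\quad\sum_jw_j\le4h,\quad w_j\le2^{\lceil|j-j'|/h\rceil}w_{j'}.\tag{9}$$

**Lemma 14.** *There are absolute constants $h$, $J_0$ and $\delta>0$ such that, if $J\ge J_0$ and $c,r\le\delta N$, then*
$$\mathbb Ef_{c,r}\ge\operatorname{tr}\Sigma-2^Jk/4 .$$

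**Proof.** By transposition we may assume $c\le r$, and the case $c=0$ is trivial. We shall choose $h$, then $\ell_0\ge h$, and then $J_0\ge\ell_0$. We set $\delta=4^{-\ell_0}$.

Let $\ell$ be the largest integer with $\ell\le J$ and $4^\ell r\le N$. Then $\ell\ge\ell_0$. Let $\mathcal A$ be the set of coordinates in the levels $\ell-h<j\le\ell$, and let $n=|\mathcal A|$. By (9),
$$n\le8^{h-\ell}N,\qquad\sum_{i\in\mathcal A}\sigma_i^3\ge\tfrac12hw_\ell N.\tag{10}$$

Write $P=P_G$ and $Q=P_H$. The subscripts $0$ and $\mathcal A$ select the coordinates in level $0$ and in $\mathcal A$. Changing the sign of row $i$ of $G$ preserves the law of $G$, and it changes the signs of row $i$ and column $i$ of $P$. In particular, $\mathbb EP$ and $\mathbb EQ$ are diagonal.

*Step 1: separating gain and loss.* Define
$$\Gamma=\sum_i\sigma_i\,\mathbb EP_{ii}\,\mathbb EQ_{ii},\qquad X=P_{0\mathcal A}\Sigma_{\mathcal A}Q_{\mathcal A0},\qquad\Lambda=\mathbb E\|X\|_* .$$
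We claim that
$$\mathbb Ef_{c,r}\ge\operatorname{tr}\Sigma-\Gamma+\Lambda-8\min\{n,c\}.\tag{11}$$

Let $M=\Sigma-P\Sigma Q$. By (1), $\|M\|_*\ge\operatorname{tr}M+\|M_{00}\|_*-\operatorname{tr}M_{00}$. By independence, $\mathbb E\operatorname{tr}M=\operatorname{tr}\Sigma-\Gamma$.

Write $M_{00}=V-X-X'$, where $V=I-P_{00}Q_{00}$ and $X'$ is the contribution of the remaining levels. Changing the signs of the rows of $G$ in those levels negates $X'$ and fixes $V$ and $X$. By convexity, $\mathbb E\|M_{00}\|_*\ge\mathbb E\|V-X\|_*$. Sign changes also give $\mathbb EX=\mathbb EX'=0$, so $\mathbb E\operatorname{tr}M_{00}=\mathbb E\operatorname{tr}V$.

Let $\Pi$ project onto the sum of the row and column spaces of $X$. Its rank is at most $2\min\{n,c\}$, and $\|V\|_2\le2$. By (1),
$$\|V-X\|_*\ge\|X\|_*-\|\Pi V\Pi\|_*+\operatorname{tr}V-\operatorname{tr}(\Pi V)\ge\|X\|_*+\operatorname{tr}V-8\min\{n,c\}.$$
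This proves (11).

*Step 2: the gain.* Let $g_i^T$ be the rows of $G$, and let $K_i=\sum_{l\ne i}\sigma_l^2g_lg_l^T$. The Sherman–Morrison formula gives
$$P_{ii}=\frac{z_i}{1+z_i},\qquad z_i=\sigma_i^2\,g_i^TK_i^{-1}g_i .$$
The matrix $K_i$ dominates a standard Wishart matrix with $N-1$ degrees of freedom. Hence $\mathbb Ez_i\le\sigma_i^2c/(N-c-2)$, and $\mathbb EP_{ii}\le2\min\{1,\sigma_i^2c/N\}$. The same bound holds for $Q$ with $r$ in place of $c$. Thus
$$\Gamma\le4c\sum_jw_j\min\Big\{1,\frac N{4^jc}\Big\}\min\Big\{1,\frac{4^jr}N\Big\}.$$

The product of the two minima is at most $2\sqrt{r/c}\,2^{-|j-\ell|}$. For $j\le\ell$, this follows from $4^\ell r\le N$. For $j>\ell$, it follows from $N<4^{\ell+1}r$ and $\min\{1,x\}\le\sqrt x$. By (9), $w_j\le2\cdot2^{|j-\ell|/2}w_\ell$. Summing over $j$, and also using $\sum_jw_j\le4h$, we obtain
$$\Gamma\le\min\{\,100\,w_\ell\sqrt{cr},\ 16hc\,\}.\tag{12}$$

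*Step 3: the loss.* From $P=\Sigma G(G^T\Sigma^2G)^{-1}G^T\Sigma$ and $G_0^\dagger G_0=I$, we get
$$G_{\mathcal A}G_0^\dagger P_{0\mathcal A}=\Sigma_{\mathcal A}^{-1}P_{\mathcal{AA}} .$$
The same identity holds for $H$ and $Q$. Put $\nu_G=\|G_{\mathcal A}G_0^\dagger\|_2$, and define $\nu_H$ likewise. Then
$$\|X\|_*\ge\frac{\operatorname{tr}\big(\Sigma_{\mathcal A}^{-1}P_{\mathcal{AA}}\Sigma_{\mathcal A}Q_{\mathcal{AA}}\Sigma_{\mathcal A}^{-1}\big)}{\nu_G\,\nu_H}.$$
The identity shows that $P_{\mathcal{AA}}/\nu_G$ is bounded. Its expectation is diagonal, because sign changes preserve $\nu_G$. By independence,
$$\Lambda\ge\sum_{i\in\mathcal A}\sigma_i^{-1}\,\mathbb E[P_{ii}/\nu_G]\;\mathbb E[Q_{ii}/\nu_H].$$

Fix $i\in\mathcal A$, so that $\sigma_i^2c\le\sigma_i^2r\le N$. Let $\Xi=g_i^TK_ig_i/\|g_i\|_2^2$. Then $z_i\ge\sigma_i^2\|g_i\|_2^2/\Xi$ and $\mathbb E\,\Xi\le2N$. We use three events.

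- By Markov's inequality, $\Xi\le20N$ with probability at least $0.9$.
- By the chi-square bound $\mathbb P(\chi_c^2\le xc)\le(ex)^{c/2}$, we have $\|g_i\|_2^2\ge c/100$ with probability at least $0.8$.
- By Lemma 3(2) with $t=3$, we have $\nu_G\le16\sqrt{(n+c)/N}$ with probability at least $0.9$.

All three hold with probability at least $0.6$, and then $P_{ii}\ge\sigma_i^2c/(2001N)$. So $\mathbb E[P_{ii}/\nu_G]$ is at least a positive absolute constant times $\sigma_i^2c/\sqrt{N(n+c)}$. The same argument applies to $Q$. By (10),
$$\Lambda\ge b\,h\,w_\ell\,\frac{cr}{\sqrt{(n+c)(n+r)}},\tag{13}$$
where $b>0$ is an absolute constant that does not depend on $h$. Fix $h\ge4$ with $bh\ge400$.

*Step 4: comparison.* Suppose first that $\ell<J$. Then $N<4^{\ell+1}r$, so (10) gives $n\le4\cdot8^h2^{-\ell}r$. Also $w_\ell\ge2^{-\ell/4}$. We can therefore fix $\ell_0$ so large that $w_\ell\sqrt{r/n}\ge h$. In particular $n\le r$. We now apply (12) and (13).

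- If $n\le c$, then $\Lambda\ge200\,w_\ell\sqrt{cr}$. On the other hand, $\Gamma\le100\,w_\ell\sqrt{cr}$ and $8n\le8\sqrt{nc}\le8w_\ell\sqrt{cr}$.
- If $n>c$, then $\Lambda\ge200\,w_\ell\,c\sqrt{r/n}\ge200hc\ge\Gamma+8c$.

In both cases (11) gives $\mathbb Ef_{c,r}\ge\operatorname{tr}\Sigma$.

Now suppose that $\ell=J$, so that $n\le8^hk$. If $n\le c$, then $\Lambda\ge\Gamma$ as before. If $n>c$, then $\Gamma\le16hn$. In both cases (11) gives $\mathbb Ef_{c,r}\ge\operatorname{tr}\Sigma-24h8^hk$. This proves the lemma once $J_0$ is large enough. ∎

**Proof of Theorem 8, part 2.** Let $J$ be the largest integer with $4^J\le1/(200\epsilon)$. For small $\epsilon$ we have $J\ge J_0$.

The assumption $k\ge\epsilon^{-5/2}$ gives $k\ge320000\cdot32^J$. Hence $100\,\omega\sqrt m\le100\cdot4^J\sqrt{2N}\le2^Jk/4$. By Lemmas 12 and 14, there is an $A$ for which every selection with $c,r\le\delta N$ has error at least
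$$\operatorname{tr}\Sigma-2^Jk/2=\tau+2^Jk/2\ge\big(1+\tfrac38\,4^{-J}\big)\tau>(1+\epsilon)\tau .$$
Finally, $\delta N=\delta\,8^Jk=\Omega(k\epsilon^{-3/2})$. ∎

### B.4 Lower Bound on the Smaller Budget of CUR

**Proof of Theorem 8, part 1.** We use a rescaling of the block diagonal matrix of Wang and Zhang (2013). Put $\bar c=k/(3\sqrt\epsilon)\ge k$, $p=\lceil4\bar c^3/k^3\rceil$ and $m=kp$. Then $4\bar c^3/k^2\le m\le5\bar c^3/k^2$. Let $A$ have $k$ diagonal blocks $B=I_p+\beta\mathbf 1\mathbf 1^T$, so that $\tau=m-k$.

For every $U$,
$$\|A-CUR\|_*\ge\max\{\|(I-P)A\|_*,\ \|A(I-Q)\|_*\}.$$
Since $A$ is symmetric, it suffices to bound $\|(I-P)A\|_*$ when $c\le\bar c$.

Suppose that $c_j$ columns are selected from block $j$, with $0<c_j<p$. Within the block, their orthogonal complement has two orthogonal parts.

- The first consists of the vectors that vanish on the selected coordinates and sum to zero. It has dimension $p-c_j-1$, and $B$ acts on it as the identity.
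- The second is spanned by the vector $v$ that equals $-\beta$ on the selected coordinates and $(1+\beta c_j)/(p-c_j)$ on the others.

The vector $Bv$ vanishes on the selected coordinates and equals $(1+\beta p)/(p-c_j)$ on the others. It is orthogonal to the first part, and $\|Bv\|_2/\|v\|_2\to\sqrt{p/c_j}$ as $\beta\to\infty$.

So the contribution of the block to $\|(I-P)A\|_*$ tends to $p-c_j-1+\sqrt{p/c_j}$. This formula also holds for $c_j=p$, and for $c_j=0$ the contribution tends to infinity. By convexity, the limit of the total is at least
$$m-k-\bar c+k\sqrt{m/\bar c}\ \ge\ \tau+\bar c\ \ge\ \Big(1+\frac{k^2}{5\bar c^2}\Big)\tau=\Big(1+\frac95\epsilon\Big)\tau .$$
There are finitely many selections, so one sufficiently large $\beta$ works for all of them. ∎

## Appendix C. Proofs for Section 4.5

### C.1 The Proof of Proposition 10

The Schur complement $B=A-\tilde A^{\rm nys}$ is SPSD. Since $P\tilde A^{\rm nys}P=\tilde A^{\rm nys}$, we have $M:=A-PAP=B-PBP$. Expanding $B$ in eigenvectors and applying Lemma 4 gives $\|M\|_*\le\frac2{\sqrt3}\|B\|_*$.

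Let $Z$ be the spectral truncation of $M$ to its $j$ eigenvalues of largest magnitude, with positive and negative parts $Z_+$ and $Z_-$. The matrix
$$Z'=Z-PZP=(Z_++PZ_-P)-(Z_-+PZ_+P)$$
has at most $j$ positive eigenvalues, and $\|Z'\|_F\le\|Z\|_F$. Hence
$$\|Z\|_F^2=\operatorname{tr}(MZ)=\operatorname{tr}(BZ')\le\operatorname{tr}(BZ'_+)\le\|B_j\|_F\,\|Z\|_F .$$
So the squared singular values of $M$ are weakly majorized by those of $B$. The case $q=\infty$ is $j=1$. The other cases follow because $x^{q/2}$ is convex and increasing. ∎

### C.2 The Proof of Proposition 11

The argument uses pinching, which Bakshi, Clarkson and Woodruff (2022) also applied to low-rank approximation in Schatten norms.

Put $X=PAQ$ and $e=\|(I-P)A\|_2+\|A(I-Q)\|_2$. Then $\|A-X\|_2\le e$, so Weyl's inequality gives $\|X_k\|_*\ge\|A_k\|_*-ke$.

Let $P_1$ and $Q_1$ project onto the column and row spaces of $X_k$. Then $X_k=P_1AQ_1=P_1AQ=PAQ_1$, and so
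$$A-X_k=(I-P_1)A(I-Q_1)+P_1A(I-Q)+(I-P)AQ_1 .$$
By (1), the first term has nuclear norm at most $\|A\|_*-\|X_k\|_*\le\tau+ke$. The nuclear norms of the other two terms sum to at most $ke$. Thus $\|A-X_k\|_*\le\tau+2ke$.

Take $\sqrt\lambda=\epsilon\tau/(4k)$ and apply Lemma 2 to $B=(AA^T+\lambda I)^{-1/2}A$. By (2), $\|B\|_F^2\le3k/\epsilon$. We obtain a diagonal $D$ with $O(k/\epsilon)$ nonzero entries such that $AA^T\preceq2ADA^T+\lambda I$. The columns in the support of $D$ therefore satisfy $\|(I-P)A\|_2\le\sqrt\lambda$.

Select the rows in the same way, or take $R=C^T$ when $A$ is symmetric. Then $2ke\le4k\sqrt\lambda=\epsilon\tau$. ∎
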